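# TRUNCATED NESTED ITERATIONS FOR PIECEWISE LINEAR SYSTEMS: A SHARP TERMINATION THRESHOLD AND EXPONENTIAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested iteration of Brugnano and Casulli solves $\max[l,\min(u,x)]+Tx=b$, with $T$ a Stieltjes matrix of order $n$, by $O(n^2)$ linear solves. The effect of limiting each inner loop to $s$ solves, started from the current iterate, is studied; $s=1$ gives the undamped Newton method. Termination is shown to hold for all data if and only if $s\ge n$. For $2\le s\le n-13$, the longest terminating run takes between $2^{\Omega(n-s)}$ and $n^{O(n-s)}$ solves. For every fixed $s\ge1$, exponentially long runs occur even for tridiagonal systems with bounded data and bounded condition number, and deciding termination is PSPACE-complete.

**Key words.** piecewise linear systems, nested Newton method, Stieltjes matrices, finite termination, lower bounds

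**AMS subject classifications.** 90C33, 90C53, 65H10, 68Q17

## 1. Introduction.

This paper concerns the cost of solving

$$\varphi(x)+Tx=b,\qquad \varphi(x)=\max[l,\min(u,x)],\tag{1}$$

where $l,u,b\in\mathbb R^n$, $l<u$, and $T$ is a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. Such systems have exactly one solution, and they arise in the modeling of confined-unconfined aquifers [6].

An index $i$ will be called a *cell*, and $[l_i,u_i]$ its *window*. A *pattern* $\sigma$ declares each cell *dry*, *free*, or *full*. It defines the affine map $L_\sigma(x)=Dx+c$ whose $i$th component is $l_i$, $x_i$, or $u_i$, respectively. A *solve* is the computation of

$$z(\sigma)=(D+T)^{-1}(b-c).$$

In the pattern $\pi(x)$ of a vector $x$, cell $i$ is dry if $x_i<l_i$, full if $x_i>u_i$, and free otherwise.

The method of Brugnano and Casulli [6, Algorithm 1] freezes the set $Q$ of full cells, solves the convex *inner problem*

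$$\psi_Q(x)+Tx=b,\qquad \psi_Q(x)_i=\begin{cases}u_i,& i\in Q,\\ \max(l_i,x_i),& i\notin Q,\end{cases}\tag{2}$$

by the Newton iteration of [5], and only then updates $Q$. The resulting quadratic count of solves is attained (see Remark 1). Since this work goes into the exact solution of provisional problems, an obvious way to improve the method is to cut the inner loops short, as follows.

**ALGORITHM $\mathcal A_s$.**

```
Let σ be the pattern in which all cells are free
Do k = 1, 2, ...
    Let Q be the set of full cells of σ
    Do ν = 1, s
        Set x = z(σ)
        If x solves (1), Stop
        If x solves (2), Exit
        For i ∉ Q, make cell i dry in σ if x_i < l_i, free otherwise
    End Do
    Set σ = π(x)
End Do
```

An inner loop, or simply a *loop*, is *complete* if it ends with the solution of (2), and *cut* otherwise. As long as no loop is cut, the outer iterates are those of [6]. Unlike in [6], each loop starts from the current iterate, so that the work of a cut loop is not lost. For $s=1$ one obtains the one-level Newton iteration [6, (5)].

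The following limits to this approach will be established.

- $\mathcal A_s$ terminates on all systems of order $n$ if and only if $s\ge n$ (Theorem 1).
- Lowering the cap to $s=n-r$, with $s\ge2$ and $r\ge13$, permits terminating runs of $2^{\Omega(r)}$ solves. The exponent is optimal up to a factor $O(\log n)$ (Theorem 2).
- For each fixed $s$, runs of length $2^{\Omega(n)}$ occur for tridiagonal matrices of bounded condition number, and they survive perturbations of a size independent of $n$. Deciding termination is PSPACE-complete (Theorem 3).

In [6], nesting is motivated by an example with singular $T$ in which the Newton step is undefined. The technique was extended to other nonlinearities in [7], and it has counterparts for stochastic games [12] and double obstacle problems [4]. Cycles of one-level Newton methods are known for stochastic games [14], P-matrix complementarity problems [3], absolute value equations [11], and $x^++Tx=b$ with $T$ positive definite [2]. Superpolynomial lower bounds and PSPACE-completeness are known for forms of policy iteration and pivoting [1, 8, 15]. Those constructions use directed graphs or general linear programs. To the author's knowledge, the published literature contains no such bounds for (1) with a Stieltjes matrix, nor any for truncated versions of the nested method.

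Section 2 determines the safe values of $s$. Section 3 bounds the length of terminating runs, section 4 treats tridiagonal systems, and section 5 lists what remains open.

## 2. Termination of the truncated iteration.

Problem (2) has a unique solution $x_Q$, the minimizer of a strongly convex function. For each diagonal $D\ge O$ one has $O\le(D+T)^{-1}\le T^{-1}$, and the inverse is positive if $T$ is irreducible. By taking difference quotients of $\psi_Q$, one obtains

$$\psi_Q(x)+Tx\le\psi_Q(y)+Ty\quad\Longrightarrow\quad x\le y.\tag{3}$$

The next lemma adapts the monotonicity arguments of [5, 6].

**LEMMA 1.**

(a) *Let $Q'$ be the set of full cells of $\pi(x_Q)$. Then $x_{Q'}\ge x_Q$. If $Q'=Q$, then $x_Q$ solves* (1).

(b) *The iterates of a loop satisfy $x^1\ge x^2\ge\dots\ge x_Q$. If $T$ is irreducible, consecutive iterates differ in every component. From the second solve on, dry cells stay dry, and each solve that does not yield $x_Q$ dries a free cell.*

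*Proof.* Part (a) follows from $\psi_{Q'}(x_Q)=\varphi(x_Q)\le\psi_Q(x_Q)$ and (3).

For (b), every pattern of the loop has $L_\sigma\le\psi_Q$. Hence $r^\nu=\psi_Q(x^\nu)+Tx^\nu-b\ge0$, and $x^\nu\ge x_Q$. The next solve satisfies $(D+T)(x^\nu-x^{\nu+1})=r^\nu$, which gives the monotonicity. A cell that is dry in solve $\nu\ge2$ thus has $x_i^\nu\le x_i^{\nu-1}<l_i$. If, in addition, no free cell falls below its window, then $r^\nu=0$. ∎

Consequently, if consecutive complete loops have sets $Q_1,Q_2,\dots$, then

$$Q_2\subsetneq Q_3\subsetneq\cdots\quad\text{until termination.}\tag{4}$$

Hereafter, $\Delta$ is the Laplacian of a path of the appropriate length: $(\Delta x)_i=\sum_{|j-i|=1}(x_i-x_j)$.

**LEMMA 2.** *Let $T=\delta\Delta+\delta^2I$, fix a pattern $\sigma$, and put $r=b-c$ and $z=z(\sigma)$. Let $\delta\to0^+$. If no cell is free, every entry of $\delta^2z$ tends to the mean of $r$. If the free cells are $p,\dots,q$, then $z_i$, for $p\le i\le q$, tends to $r_i$, increased by $\sum_{j<p}r_j$ if $i=p$ and by $\sum_{j>q}r_j$ if $i=q$.*

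*Proof.* In the first case, $\delta^2T^{-1}$ tends to the orthogonal projector onto the constant vectors.

In the second case, take $w_i=\delta z_i$ as the unknown at each nonfree cell, and set $w_i=0$ at the free cells. The limiting equations are $(\Delta w)_i=r_i$ at nonfree cells and $z_i+(\Delta w)_i=r_i$ at free cells. This system is nonsingular, as are the proper principal submatrices of $\Delta$. Adding the rows $i<p$ to row $p$, and the rows $i>q$ to row $q$, gives the claim. ∎

**THEOREM 1.** *Algorithm $\mathcal A_s$ terminates on every system* (1) *of order $n$ if and only if $s\ge n$. For $n\ge2$, a single tridiagonal system with all windows equal to $[0,1]$ defeats every $s<n$.*

*Proof.* Let $s\ge n$. The first loop starts with all cells free, so each unsuccessful solve dries a new cell. If $n$ solves are unsuccessful, then $x_\emptyset<l$. In that case $x_\emptyset$ solves (1), and the next solve, with all cells dry, finds it.

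Otherwise, the first loop is complete. Suppose that all loops so far are complete and that the algorithm has not stopped. By Lemma 1(a) and (4), the next loop has $Q\ne\emptyset$ and starts from $\pi(x)$ with $x\le x_Q$. If $x_Q$ is dry at every cell outside $Q$, so is $x$, and the first solve succeeds. If not, some cell outside $Q$ is free from the second solve on, so at most $n-|Q|-1$ of those solves are unsuccessful. The loop therefore completes within $n-|Q|+1\le s$ solves. Termination follows from (4).

Now let $s<n$. Take windows $[0,1]$, the matrix of Lemma 2 with small $\delta$, and

$$b=\left(2,\dots,2,\tfrac52-2n\right)^T,\qquad\text{so that }\ \sum_ib_i=\tfrac12.\tag{5}$$

Lemma 2 gives three facts.

1. If all cells are dry, then $z_i>1$ for all $i$.
2. If the cells $1,\dots,q$ are free, $q\ge2$, and the others are dry, then $z_i>1$ for $i<q$, and $z_q<0$.
3. If no cell is free and some cell is full, then $z<0$.

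Consider a loop that starts with all cells free or with all cells dry. In the latter case its first solve frees all cells. From then on, one cell dries per solve, beginning with cell $n$. Since $s<n$, the loop is cut before a solve with $q=1$ is made, and the new pattern is as in fact 3. The next loop consists of one solve and leaves all cells dry. This repeats forever. ∎

The slow front in this example resembles the layer-by-layer motion of active sets analyzed in [13].

*Remark* 1. The same matrix shows that the quadratic count of [6, Theorem 2] cannot be lowered. Take $n\ge2$, windows $[0,1]$, and $b=(3n,\frac12,\dots,\frac12,-n)^T$. Run Algorithm 1 of [6], which restarts each loop with no dry cell, until its exit tests hold. By Lemmas 1 and 2, loop $k\le n$ has $Q=\{1,\dots,k-1\}$ and uses the free sets $\{k,\dots,q\}$ for $q=n,\dots,k$. These loops take $n(n+1)/2$ solves. One more solve, with all cells full, is then needed; it is not counted in [6].

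## 3. Length of a terminating run.

Let $W(n,s)$ be the largest number of solves made by $\mathcal A_s$ on a system of order $n$ on which it terminates.

**THEOREM 2.** *If $2\le s\le n-13$, then*

$$(s+1)\,2^{\lfloor (n-s-5)/8\rfloor}\le W(n,s)\le(2n+1)^{\,n-s+4}.$$

*Proof of the upper bound.* By Lemma 1(b), the pattern used in the last solve of a cut loop has at least $s-2$ dry cells. There are at most $(2n+1)^{n-s+2}$ such patterns. Each determines the rest of the run, so in a terminating run no two cut loops end with the same one. By (4), at most $n+2$ complete loops are consecutive. The number of solves is therefore at most $s(n+3)[(2n+1)^{n-s+2}+1]\le(2n+1)^{n-s+4}$. ∎

For the lower bound, the cycle of Theorem 1 is used as a timer. It drives a binary counter with $m\ge1$ bits, which stops the timer on overflow.

### 3.1. The timer.

Take $s+1$ cells with matrix $T_0=\delta\Delta+\delta^2I$. The first $s$ cells have windows $[0,1]$ and right-hand side (5), with $n$ replaced by $s$. The last has window $[\Lambda,\Lambda+1]$ and right-hand side $\Lambda$. Define the following patterns, in which all cells not mentioned are dry:

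- in $\sigma_0$, cell 1 is full;
- in $\sigma_1$, all cells are dry;
- in $\sigma_j$, for $2\le j\le s+1$, the cells $1,\dots,s+2-j$ are free.

The vectors $z(\sigma_j)$ do not depend on $\Lambda$. Denote their first entries by $\gamma_j$. Fix $\delta$ so small that, by Lemma 2, facts 1–3 above hold for $\sigma_0,\dots,\sigma_s$, and $0<\gamma_{s+1}<1$. Then lower $l_1$ to $\gamma_0<0$. This increases $z(\sigma_1)$, and $\gamma_1$ with it, and leaves the other vectors unchanged.

Next, choose $\Lambda$ larger than all entries of these vectors. Take it also so large that the solve with all cells free is positive, with last entry below $\Lambda$. This is possible because $(I+T_0)^{-1}$ is positive and has diagonal entries less than 1.

An uncapped loop started from $\sigma_1$, or with all cells free, now continues with $\sigma_2,\dots,\sigma_{s+1}$. By Lemma 1(b), the dry cells of these later patterns lie strictly below their windows, and

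$$\gamma_0<0<\gamma_{s+1}<1<\gamma_s<\gamma_{s-1}.\tag{6}$$

With cap $s$, the loop is cut after $\sigma_s$, and the next loop is one solve with $\sigma_0$. Cell 1 then lies exactly at $l_1$. If it is pushed down slightly, the timer restarts from $\sigma_1$. If it is pushed up, the timer passes to $\sigma_{s+1}$ and remains there.

### 3.2. The counter.

Let $\varepsilon>0$ be a small parameter, chosen last. Multiply $l$, $u$, and $b$ of the timer by $1/\varepsilon$, and then add $\varepsilon t_0$ to $l_1$, with $t_0$ to be chosen. To *join* cells $i$ and $j$ with weight $w\ge0$ means to set $T_{ij}=T_{ji}=-\varepsilon w$. The matrix obtained below is Stieltjes for small $\varepsilon$.

A *gate* $g$ is a cell with $T_{gg}=1$ and $b_g=0$. One endpoint of its window is $\vartheta_g/2$, and the other is so remote that it is never reached. Its *input* is $\beta_g=-\sum_{j\ne g}T_{gj}x_j$. A solve gives $x_g=\beta_g/2$ if $g$ is free, and $x_g=\beta_g-\vartheta_g/2$ otherwise. In both cases, $x_g-\vartheta_g/2$ has the sign of $\beta_g-\vartheta_g$.

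Each gate is joined to cell 1 with a weight $h_g$, and it has $\vartheta_g=h_g\gamma_{j(g)}+\varepsilon t_g$. Three kinds of gates are used.

| kind | $j(g)$ | $\vartheta_g/2$ is the | state meaning *true* |
|---|---|---|---|
| register | $0$ | upper endpoint | full |
| relay | $s-1$ | lower endpoint | free |
| collector | $s$ | upper endpoint | full |

As in the usual monotone simulation of circuits [10], each bit $v_i$ and its negation $\bar v_i$ are stored in separate registers. Let $C_i=v_1\wedge\dots\wedge v_{i-1}$ be the carry. Incrementing the counter amounts to

$$v_i'=\neg\big[(v_i\wedge C_i)\vee(\bar v_i\wedge\bar C_i)\big],\qquad \bar v_i'=\neg\big[(\bar v_i\wedge C_i)\vee(v_i\wedge\bar C_i)\big].\tag{7}$$

Each of the four conjunctions is a threshold function of the registers with nonnegative weights. For instance, $v_i\wedge\bar C_i$ holds exactly when $i\,v_i+\sum_{j<i}\bar v_j>i+\frac12$. The gates are connected as follows.

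- Each conjunction has a relay, joined to the registers with these weights.
- Each bracket in (7) has a collector. It is joined with weight 1 to the register being updated, and to its two relays with a weight $w>(\gamma_s-\gamma_0)/(\gamma_{s-1}-\gamma_s)$.
- A further relay represents $\bar v_1\vee\dots\vee\bar v_m$. It is joined with weight $w$ to a further collector, the *guard*.

The guard has $h_g=2m$. All other gates have $h_g=1$.

Finally, two *loading cells* supply the initial state. Their data are

$$\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad l=(-K,-K)^T,\qquad u=(0,K)^T,\qquad b=(6K,0)^T.$$

In isolation, they take the values $K(\frac94,\frac34)$ in the first loop, $K(\frac{18}5,\frac65)$ in the second, and $K(\frac{11}3,\frac43)$ in all later loops, where both are full. The second loading cell is joined with weight 1 to cell 1, to all collectors, and to the registers $v_1,\dots,v_m$. The constant $K$ is taken large after the timer and the weights have been fixed. The total number of cells is $s+8m+5$.

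### 3.3. Proof of the lower bound.

Multiply the unknowns and the equations of the timer by $\varepsilon$. For each pattern, the linear system is then block triangular and nonsingular at $\varepsilon=0$, and the timer equations are perturbed only by $O(\varepsilon^2)$. Thus the timer behaves as in section 3.1. When it has pattern $\sigma_j$,

$$\beta_g=h_g\gamma_j+\varepsilon\sum_{g'}w_{gg'}x_{g'}+O(\varepsilon^2),\qquad x_g=\frac{h_g}2\big[\gamma_j+\chi_g(\gamma_j-\gamma_{j(g)})\big]+O(\varepsilon).\tag{8}$$

Here $g'$ ranges over the neighbors of $g$ outside the timer, $w_{gg'}$ is the joining weight, and $\chi_g$ is 0 if $g$ is free and 1 otherwise. As $\varepsilon\to0$, the loading cells deviate from their isolated values by amounts independent of $K$. The leading terms in (8) do not depend on $t_0$ or on the $t_g$, so these constants can be chosen independently of each other.

Suppose that a loop starts with the timer in $\sigma_1$, the relays dry, the collectors free, the loading cells full, and a number $v$ in the registers. Below, "constant" means independent of $v$, and errors $O(\varepsilon)$ in the sums are omitted.

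(i) *The solve with $\sigma_{s-1}$.* For a relay, the sum in (8) is a constant plus $(\gamma_{s-1}-\gamma_0)/2$ times the weighted number of its true registers. Choose $t_g$ so that the relay is free in the next solve exactly when its formula holds.

(ii) *The solve with $\sigma_s$.* For a collector, each true relay adds $w(\gamma_{s-1}-\gamma_s)/2$ to the sum. Its register, if true, adds the smaller amount $(\gamma_s-\gamma_0)/2$. Choose $t_g$ so that the collector becomes full exactly when one of its relays is true. The loop is now cut. By (6), all relays become dry and all registers full.

(iii) *The solve with $\sigma_0$.* This solve completes its loop. For a register, the sum is a constant, lowered by $(\gamma_s-\gamma_0)/2$ if its collector is true. Choose $t_g$ so that the register stays full exactly when its collector is false. By (7), the registers now hold $v+1$ modulo $2^m$. The collectors become free, and the relays stay dry.

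(iv) *Cell 1 in the same solve.* One has $x_1=\gamma_0/\varepsilon+\varepsilon(T_0^{-1})_{11}S$, where $S$ is the weighted sum of the values of the cells joined to cell 1. A true guard lowers $S$ by $4m^2(\gamma_s-\gamma_0)/2$. All other collectors together lower it by at most $2m(\gamma_s-\gamma_0)/2$, and the remaining terms are constant. Choose $t_0$ so that cell 1 becomes dry exactly when the guard is true, that is, when $v<2^m-1$.

All these thresholds can be met strictly, so the conclusions hold for small $\varepsilon$.

It remains to check the beginning and the end of the run. In the first two loops, the second loading cell is below its later value by at least $2K/15-O(1)$. For large $K$, all collectors are therefore free after the first loop. In the second loop, the registers $v_i$ and cell 1 are pushed below their thresholds, whereas the registers $\bar v_i$ stay full. Hence the third loop starts as assumed above, with $v=0$.

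Then $2^m$ rounds of $s+1$ solves follow, after which the timer stays in $\sigma_{s+1}$. By (6), every input is then separated from its threshold, so all further iterates have the same pattern $\pi(x)$. The algorithm adopts this pattern at the end of the loop, and the next solve is exact.

Take $m=\lfloor(n-s-5)/8\rfloor$, and pad the system to order $n$ with uncoupled cells that stay free. ∎

## 4. Tridiagonal systems with a fixed cap.

The preceding example has many couplings and is finely tuned. Neither feature is needed when $s$ is fixed.

**THEOREM 3.** *For each $s\ge1$ there are a finite set $F\subset\mathbb Q$ and constants $c,C,\rho>0$ with the following properties. Let $\mathcal C$ be the class of systems* (1) *whose entries lie in $F$ and whose matrix is tridiagonal, with condition number at most $C$.*

(a) *For every large $n$, some system of order $n$ in $\mathcal C$ makes $\mathcal A_s$ terminate after at least $2^{cn}$ solves. This remains true if $l$, $u$, $b$, and the nonzero entries of $T$ are perturbed entrywise by at most $\rho$.*

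(b) *Deciding whether $\mathcal A_s$ terminates on a given system in $\mathcal C$ is PSPACE-complete.*

The proof simulates a cellular automaton. Fix an alphabet $\Sigma=\{0,\dots,q-1\}$, $q\ge2$, and a rule $f:\Sigma^3\to\Sigma\cup\{\mathsf{halt}\}$. One step replaces a word $a_1\dots a_m$, $m\ge2$, by the word with letters $f(a_{i-1},a_i,a_{i+1})$, where $a_0=a_{m+1}=0$. The automaton stops when some letter is $\mathsf{halt}$. Each position will be represented by a block of tightly coupled cells. The notation of section 3 is no longer in force.

### 4.1. Constants and labels.

Put $M=s+1$, $p_j=s+2-j$, $\gamma_0=-M$, $\gamma_1=M^2$, and $\mu_0=\mu_1=1$. For $2\le j\le s$, set

$$\mu_j=1+M+\sum_{k=j}^sM_k,\qquad \gamma_j=\frac1{\mu_j}\sum_{k=j}^sM_kp_k,$$

where the positive integers $M_s,\dots,M_2$ are chosen in this order, each so large that $\gamma_j>p_{j+1}$. Then

$$\gamma_1>p_2>\gamma_2>\dots>p_s>\gamma_s>1.\tag{9}$$

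For $s=1$, this reads $\gamma_1>1$. Define also

$$\mu=1+M+\sum_jM_j,\qquad \Gamma=1+M^2+\sum_jM_jp_j,$$

$$Y=q^3,\qquad H=6Y,\qquad \varepsilon=\frac1{128\,Y\mu\Gamma}.$$

The $m\times m$ matrices $G_j=(I+\varepsilon\Delta/\mu_j)^{-1}$ are nonnegative, with unit row sums. Since $\|\Delta\|_\infty\le4$, the matrix $G=G_0$ satisfies

$$\|G-(I-\varepsilon\Delta)\|_\infty\le16\varepsilon^2,\qquad G_{ii}\ge\tfrac12,\qquad G_{i,i\pm1}\ge\tfrac\varepsilon2.\tag{10}$$

The *label* of position $i$ is $y_i=a_i\,q^{\,i\bmod3}<Y$ if $a_i\in\Sigma$, and $y_i=H$ if $a_i=\mathsf{halt}$. Every vector of labels satisfies

$$\|G_jy-y\|_\infty\le2\varepsilon H\le\tfrac18.\tag{11}$$

Suppose that no letter is $\mathsf{halt}$. For given $i$, the number $g_i=y_i-\varepsilon(\Delta y)_i\in[0,Y]$ depends only on the triple $(a_{i-1},a_i,a_{i+1})$. Distinct triples give values at least $\varepsilon$ apart. Indeed, different middle letters give a gap of at least $1-4\varepsilon Y$, and the two outer letters are separate digits of $y_{i-1}+y_{i+1}$ in base $q$. Moreover, by (10),

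$$|(Gy)_i-g_i|\le\varepsilon/8.\tag{12}$$

### 4.2. The system.

Three large integers $N$, $A$, $\kappa$ are chosen in this order, independently of $m$. Block $i$ contains the cells in the following table. The constants $c_j$ and $\alpha_j>0$ are defined in section 4.3, and they do not depend on $A$ or $\kappa$.

| cells | number | window |
|---|---|---|
| main | $AM$ | $[A\gamma_0+c_0+2\alpha_0Y,\ A]$ |
| delay $j$, $2\le j\le s$ | $AM_j$ | $[Ap_j,\ A^2]$ |
| relay $j$, $1\le j<s$ | $N$ for each $h=1,\dots,H$ | $[A\gamma_j+c_j-\alpha_j(h-\frac12),\ A^2]$ |
| relay $s$ | $N$ for each $h=1,\dots,H$ | $[-A^2,\ A\gamma_s+c_s-\alpha_s(h-\frac12)]$ |
| rule | see below | $A\gamma_0+c_0+\alpha_0[g_i-\frac\varepsilon4,\ g_i+\frac\varepsilon4]$ |
| starter | 1 | $[w_i,\ w_i+1]$ |

There is one rule window for each triple that can occur at position $i$. The number of cells with that window is the label, at position $i$, of the letter that $f$ assigns to the triple. The rule windows of a block are disjoint, and there are at most $q^3H$ rule cells in it. The number $w_i$ is chosen in section 4.3.

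Let $K_i$ be the size of block $i$, and arrange all cells on a path, block after block. Give weight $\kappa$ to the edges within a block and weight $A\varepsilon$ to the edges between blocks. Let $T$ be the Laplacian of this weighted path, plus $A/K_i$ on the diagonal of block $i$. This is a tridiagonal Stieltjes matrix. Set $b=\varphi(0)$, so that the solution is $0$.

**LEMMA 3.** *For a pattern $\sigma$, let $\xi\in\mathbb R^m$ solve*

$$\sum_{k\in\text{block }i}\big(L_{\sigma,k}(\xi_i)-b_k\big)+A(\xi+\varepsilon\Delta\xi)_i=0,\qquad i=1,\dots,m,\tag{13}$$

*where $L_{\sigma,k}$ is the $k$th component of $L_\sigma$. Then the entries of $z(\sigma)$ in block $i$ equal $\xi_i+O(1/\kappa)$, uniformly in $m$ and $\sigma$.*

*Proof.* The row sums of $D+T$ are at least $\min_iA/K_i$, so $\|z(\sigma)\|_\infty$ is bounded independently of $m$ and $\kappa$. Summing the first $k$ equations of a block shows that its $k$th and $(k+1)$st entries differ by $O(1/\kappa)$. Summing all equations of each block shows that the first entries of the blocks satisfy (13) up to $O(1/\kappa)$. The inverse of the matrix of (13) has maximum norm at most $1/A$. ∎

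Take $\kappa$ so large that this error is at most $1/A$.

### 4.3. Simulation of one step.

Let $y$ be a vector of labels. An iterate is at *stage $j$*, $1\le j\le s$, if its entries in each block $i$ are within $\alpha_j/3$ of

$$A\gamma_j+c_j-\alpha_jy_i.\tag{14}$$

Exactly $Ny_i$ cells of relay $j$ in that block then lie below their endpoint near $A\gamma_j$.

Suppose that a loop, in which only rule cells may be full, begins with an iterate at stage 1. In each computation below, $\xi_i=A\gamma_j+\zeta_i$ is substituted in (13). The terms of order $A^2$ cancel by the definition of $\gamma_j$, and the remainder is divided by $A$. The resulting matrix has row sums at least 1, so all error terms are uniform in $m$.

*Stages $2,\dots,s$.* After stage $j-1$, by (9), the main cells are free, and so are the delay and relay cells of index at least $j$. Those of smaller index are dry, except for $N(H-y_i)$ free cells of relay $j-1$. Some number $r_i\le q^3H$ of rule cells are free, and the other rule cells are full. Hence

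$$\zeta=c_j\mathbf 1-\alpha_jG_jy-\frac{\gamma_j-\gamma_0}{\mu_j}G_jr+O(1/A),\qquad \alpha_j=\frac{N(\gamma_{j-1}-\gamma_j)}{\mu_j},$$

where $\mathbf 1$ is the vector of ones and

$$c_j=\frac{NH}{\mu_j}\Big[\sum_{k=j-1}^{s-1}(\gamma_k-\gamma_j)-\gamma_j\Big].$$

Choose $N$ so that the term containing $r$ is at most $\alpha_j/8$ in absolute value for every $j$. By (11), the new iterate is at stage $j$ for large $A$. It lies below the windows of the free delay cells $j$, so it does not solve (2).

*Stage 0.* After stage $s$ the loop is cut. The main and rule cells become full. The delay cells and the relays $j<s$ become dry. In relay $s$, exactly $Ny_i$ cells are free, and the others are full. The next solve gives

$$\zeta=c_0\mathbf 1+\alpha_0Gy+O(1/A),\qquad c_0=-NH\gamma_s,\quad \alpha_0=N(\gamma_s-\gamma_0).\tag{15}$$

This solve completes its loop, since all dry cells lie below their windows and all free cells lie inside theirs.

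*Return to stage 1.* Suppose that no letter is $\mathsf{halt}$. Then $(Gy)_i\le Y$, so the main cells become dry. All cells of relay $s$ become free. By (12) and (15), block $i$ lies inside the rule window of its triple. It therefore has exactly $y_i'$ free rule cells, where $y'$ labels the next word of the automaton. The first solve of the next loop gives

$$\zeta=c_1\mathbf 1-\alpha_1Gy'+O(1/A),\qquad c_1=-M(c_0+2\alpha_0Y)-NH\gamma_1,\quad \alpha_1=\gamma_1-\gamma_0.$$

By (11), this is stage 1 for $y'$. It does not solve (2), because the dry main cells now lie above their windows. Thus $s+1$ solves perform one step of the automaton.

*The first solve.* Let $\xi$ be the vector (14) for $j=1$ and the initial word. Choose $w_i$ so that $\xi$ satisfies (13) with all cells free:

$$w_i=\xi_i+A(\xi+\varepsilon\Delta\xi)_i+\sum_{k\in\text{block }i,\ k\ne\text{starter}}(\xi_i-b_k).$$

By (9), $w_i\ge\gamma_1A^2-O(A)>A^2$. The first iterate is then at stage 1. It does not solve (2), and it dries all starters. All iterates considered here and below are $O(A)$, so the starters stay dry and the endpoints $\pm A^2$ are never reached.

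### 4.4. Termination after halting.

Call a block *calm* in a pattern if all its main cells are free and all its delay cells are dry. If $y_i=H$, then $(Gy)_i\ge3Y$ by (10). By (15), block $i$ is then calm after stage 0.

**LEMMA 4.** *For large $A$, once some block is calm, the algorithm terminates.*

*Proof.* Put $X=\xi/A$. Equation (13) takes the form

$$(1+d_i)X_i+\varepsilon(\Delta X)_i=e_i+O(1/A),\tag{16}$$

where $Ad_i$ is the number of free cells in block $i$. To $Ae_i$, each dry main cell contributes $M$, each full main cell contributes $-1$, and each free delay cell $j$ contributes $p_j$. Thus $-M\le e_i\le\Gamma-1$. It follows that $\|X\|_\infty\le\Gamma$ and $\|\varepsilon\Delta X\|_\infty\le1/(32\mu)$.

A calm block has $e_i=0$. Its next values therefore lie in $(-A/2,A/2)$, an interval that contains no endpoint of a window. Hence it remains calm forever.

Let block $i$ be adjacent to a calm block. The inverse of the matrix of (16) lies between $O$ and $G$, so (10) gives

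$$X_i\ge-M(1-\varepsilon/2)-O(1/A).$$

The lower endpoint of the main windows is $-AM+O(1)$. Consequently, from the next solve on, no main cell of block $i$ is dry.

Now let $AU$, with $U\ge0$, bound from above the values of block $i$ in one such iterate. The delay cells that are free in the following solve have $p_j\le U$, and there are fewer than $A(\mu-1)$ of them. By (16), for large $A$, the following values are at most $AU'$, where

$$U'=\Big(1-\frac1\mu\Big)U+\frac1{2\mu}.$$

These bounds converge to $1/2$, so eventually the values of block $i$ stay below $A$. The block is calm after the next end of a loop.

By induction, all blocks become calm. The iterates then have the pattern $\pi(0)$, and the first solve of the next loop yields $0$. ∎

### 4.5. Proof of Theorem 3.

By sections 4.3 and 4.4, $\mathcal A_s$ terminates if and only if the automaton halts, and it makes at least as many solves as the automaton makes steps.

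The data of block $i$ depend only on $i\bmod3$, on the neighboring initial letters, and on whether $i\in\{1,m\}$. They therefore lie in a fixed finite subset of $\mathbb Q$, and the system, of order $O(m)$, can be written down in polynomial time. The entries of $T$ are bounded and its row sums are bounded away from zero, so its condition number is bounded.

A perturbation of small size $\rho$ changes each $z(\sigma)$ by $O(\rho)$ in the maximum norm, uniformly in $m$ and $\sigma$. Every comparison in sections 4.3 and 4.4 has a margin independent of $m$. The conclusions thus persist for a fixed $\rho>0$, with $z(\pi(0))$ as the final iterate.

For (a), take an automaton that simulates a Turing machine counting in binary on $m$ tape squares and halting on overflow. Choose $m$ proportional to $n$, and pad with uncoupled cells that stay free.

For (b), recall that there is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete [9, Problem AL3]. It becomes a cellular automaton, halting exactly on acceptance, when the state of the machine is stored in the scanned letter. This proves hardness. For membership in PSPACE, it suffices to run $\mathcal A_s$ in rational arithmetic for $3^n$ loops, storing only the current pattern and counters. A longer run repeats the starting pattern of a loop and never terminates.

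Finally, choose $F$ and $C$ to cover both automata. ∎

## 5. Conclusions.

For Stieltjes systems, the nested method of [6] cannot be safely shortened by capping its inner loop in the manner of $\mathcal A_s$. The least safe cap is exactly $n$. Below it, cycles appear at once, and the worst terminating run grows at least exponentially with the number of inner steps removed. With any fixed cap, including that of Newton's method, tridiagonal systems already allow the iteration to simulate any one-dimensional cellular automaton.

These are worst-case results for undamped steps. They do not cover line searches, inner stopping rules based on residuals, or the singular matrices also admitted in [6], and they are consistent with the small iteration counts observed there. The logarithmic gap between the exponents in Theorem 2 remains open.
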